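# Minimizing Worst-Case Collateral Damage Without Knowing the Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Activation steering should move one feature of a language model and leave the others alone, but the others are hidden in superposition. COAST avoids listing them by minimizing a quadratic form estimated from unlabeled activations. We ask how well any method can protect *every* hidden feature using such data. We answer this in a sparse-firing model with an arbitrary dictionary of $m$ features, $k$ of which are active on average. Any second-moment method can disturb a feature $\Omega(\sqrt m)$ times more than an oracle that knows the dictionary. Nevertheless, the oracle can be matched within any fixed factor $A>1$. For $k=m^{\Omega(1)}$, the necessary and sufficient number $N$ of activations satisfies

$$\ln N=(1+o(1))\,\frac{\ln m\,\ln k}{\operatorname{arccosh}A}.$$

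When $A$ is a fixed positive power of $m$, polynomially many activations suffice. Our algorithm, CREST, attains these rates up to polynomial overhead with a randomized edit. It calls COAST repeatedly, with importance weights on features that it never recovers. Recovering them is much harder: locating a single feature to accuracy $1/L$ can require $k^{\Omega(L)}$ activations.

## 1. Introduction

Activation steering changes the behavior of a language model by editing a hidden state at inference time (Turner et al., 2023; Vu & Nguyen, 2025). The edit is meant to move one feature. Because a model stores more features than it has dimensions (Elhage et al., 2022), the edit moves others too. Nguyen et al. (2026) formalize these changes as *collateral damage*. Their method, COAST, seeks the norm-preserving edit of least mean-square damage.

They also identify the main obstacle: the features to be protected cannot be listed. One can train a sparse autoencoder to approximate them, or replace them by the second moment of a reference corpus, as COAST does. A second moment is an average, and it can conceal a large change to one rare feature. Nguyen et al. consider the worst-case objective as well, but only when every direction orthogonal or nearly orthogonal to the target counts as a feature. The optimum is then Slerp, which ignores the actual features.

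In this paper, we ask *how close one can come to the edit that an oracle with the true dictionary would choose, using only unlabeled activations*. We allow any dictionary, including clustered and highly overcomplete ones.

We show that one can come arbitrarily close, and we determine the price. Suppose that $m$ features live in $\mathbb R^p$ and that $k$ are active on average. Let $T_j$ be the Chebyshev polynomial of degree $j$, and let $r$ be roughly the least integer with $T_{2r}(A)\ge m$. Matching the oracle within a factor $A\ll\sqrt k$ takes

$$N_r=\Big(\frac mk\Big)^2\Big(\frac k{A^2}\Big)^{2r} \tag{1}$$

activations, up to a factor $p\,r^{O(r)}$ (Theorem 2). Second moments give a factor of order $\sqrt m$ and no better, even for nearly orthogonal features (Theorem 3). Each further even moment improves the factor at a known cost in data.

The upper bound uses the fact that cumulants add over independent features. The sum, over all hidden features, of a polynomial in their damage can therefore be estimated without separating them. We choose a polynomial that is convex and grows almost as fast as its degree allows. The gradient of the resulting objective is a weighted collateral matrix of the kind that COAST accepts. This leads to *Cumulant-REweighted STeering* (CREST), which is a loop around COAST.

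These results separate steering from interpretation. Steering within 1% of the oracle takes quasi-polynomially many activations. Finding even one feature to accuracy $p^{-1/2}$, the typical overlap of unrelated directions, can take $k^{\Omega(\sqrt p)}$ (Proposition 3).

## 2. Related Work

**Side effects of steering.** The closest work is Nguyen et al. (2026), from which we take the feasible set, the worst-case objective and the idea of importance-weighted collateral matrices. Miller et al. (2026) bound interference in terms of a given dictionary. Duan (2026) predicts side effects measured on autoencoder features, and Azizi et al. (2026) remove directions of high loss curvature. Finite-sample recovery of the *target* direction is studied in arXiv:2612.10211. We know of no earlier guarantee against the dictionary-aware optimum for unknown, arbitrary non-target features.

**Dictionary learning.** Higher moments recover overcomplete dictionaries under nondegeneracy conditions (Goyal et al., 2014) or conditions tying sparsity to overcompleteness (Barak et al., 2015; Ma et al., 2016). Using a high power of the inner product as a proxy for the largest one is central to the last two works. Anderson et al. (2014) show that recovery can need exponentially many samples in low dimension. Proposition 3 is a version of that phenomenon in our model. Our guarantees are multiplicative in the optimal damage, however small it is, and hold when recovery is infeasible.

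**Moment methods.** Estimating the jumps of a compound Poisson law is called decompounding (Buchmann & Grübel, 2003). Duval (2014) uses moment matching to show when it becomes impossible. Pairing polynomial estimators with moment-matching lower bounds is an established technique (Cai & Low, 2011; Wu & Yang, 2019). Brunel et al. (2021) estimate a convex support from noisy single draws, whereas each of our observations superposes about $k$ draws.

**Optimization tools.** We use Good's (1975) formula for cumulants, conditional-gradient steps (Frank & Wolfe, 1956) and Gaussian rounding (Nemirovski et al., 1999). Reaching a minimax solution through reweighted least squares goes back to Lawson (1961). In our setting, the terms being reweighted are never observed.

## 3. Cumulant-REweighted STeering (CREST)

Throughout, $C$ denotes an absolute constant whose value may change, and $\langle X,Y\rangle=\operatorname{tr}(XY)$.

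### 3.1 Steering against the worst hidden feature

A *query* consists of a unit activation $h\in\mathbb R^p$, a unit target direction $d$ and an alignment budget $\alpha\in(-1,1)$. The feasible edits are

$$\mathcal M=\{x\in\mathbb R^p:\ \|x\|=1,\ d^\top x=\alpha\}.$$

Let $\mathcal F\subset\mathbb R^p$ be the bounded family of non-target features. For $X\succeq0$ and $x\in\mathcal M$, define

$$D(X)=\sup_{f\in\mathcal F}f^\top Xf,\qquad Y_x=(x-h)(x-h)^\top .$$

Then $D(Y_x)$ is the largest squared change that $x$ causes to a feature. We call $x$ *$A$-optimal* if

$$D(Y_x)\le A^2\min_{x'\in\mathcal M}D(Y_{x'}).$$

We also consider random edits. A distribution on $\mathcal M$ has a matrix $X=\mathbb E\,Y_x$ in $\mathcal X=\operatorname{conv}\{Y_x:x\in\mathcal M\}$, and $D(X)$ is the largest expected squared change to a feature. Every draw meets the norm and alignment constraints exactly. A random edit is $A$-optimal if $D(X)$ obeys the bound above.

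We write $\mathrm{COAST}(S)$ for a global minimizer of $\langle S,Y_x\rangle$ over $\mathcal M$. This is a trust-region subproblem, solvable by an eigendecomposition and a scalar root search (see Moré & Sorensen, 1983). We treat it as an exact subroutine.

### 3.2 Modeling the reference corpus

Reference activations, before normalization, are independent copies of

$$y=b+\xi+\sum_{v\in\Pi}v. \tag{2}$$

Here $b$ is a fixed offset, $\xi\sim N(0,\Gamma)$ is dense noise, and $\Pi$ is an independent Poisson process of *firing events* with finite intensity measure $\nu$. We call $(b,\Gamma,\nu,\mathcal F)$ a *source*. None of its parts is known. We assume that the target feature is silent on the corpus, as it should be on the negative class used to construct $d$.

The covariance and the mean-square damage are

$$\Sigma=\Gamma+\int vv^\top d\nu,\qquad J(X)=\langle\Sigma,X\rangle .$$

Thus $J$ is the centered form of the COAST objective. A feature that never fires cannot be protected, so we need a condition linking $\nu$ to $\mathcal F$.

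**Definition 1 (Visibility).** Let $0<\rho\le1\le\beta$. A source is *$(\rho,\beta)$-visible* if, for every $X\succeq0$,

$$v^\top Xv\le D(X)\ \text{ for $\nu$-almost all }v,\qquad \nu\{v:\ v^\top Xv\ge D(X)/\beta\}\ge\rho .$$

The following examples place no restriction on the geometry of a finite dictionary.

**Scenario 1: Fixed amplitudes.** Let $y=b+\xi+\sum_ic_if_i$, with independent $c_i\sim\mathrm{Poisson}(\rho_i)$ and $\rho_i\ge\rho$. Then $\beta=1$.

**Scenario 2: Random amplitudes.** Each feature fires with its own unknown amplitude law on $[0,1]$, and amplitudes of at least $1/2$ occur at rate at least $\rho$. Then $\beta=4$.

**Scenario 3: Co-activation.** Each event is a sum of at most $s$ features. Each feature is an event of rate at least $\rho$, or the difference of two such events. An example is a hierarchy in which a feature always fires with its ancestors. Multiplying $\mathcal F$ by $s$ does not change which edits are $A$-optimal, and the triangle inequality then gives $\beta=4s^2$.

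For minimax statements we use the class $\mathcal C(p,m,k)$, where $1\le k\le m$. It consists of the sources of Scenario 1 with

$$\rho_i\ge k/m,\qquad \sum_i\rho_i\le k,\qquad \Gamma\preceq\sum_i\rho_if_if_i^\top .$$

Such a source has at most $m$ features, and they explain at least half of the variance in every direction. On this class,

$$(k/m)\,D\le J\le 2k\,D. \tag{3}$$

In particular, $\mathrm{COAST}(\Sigma)$ is $\sqrt{2m}$-optimal.

### 3.3 Choosing the importance weights

Consider a $(\rho,\beta)$-visible source. Fix $A>1$, a number $\kappa\ge\beta A^2$ and an integer $r\ge2$ with

$$T_{2r}(A)\ge 6144\,r^4\kappa/\rho. \tag{4}$$

Define polynomials $Q_0$ and $Q$ of degree $r$ by

$$Q_0(0)=Q_0'(0)=0,\qquad Q_0''(u)=1+T_{r-2}(2u-1),\qquad Q=\frac{6\kappa}{\rho\,Q_0(A^2)}\,Q_0 .$$

Our surrogate objective and its gradient are

$$\Phi(X)=J(X)+\int Q(v^\top Xv)\,d\nu,\qquad S(X)=\Sigma+\int Q'(v^\top Xv)\,vv^\top d\nu .$$

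The matrix $S(X)$ gives extra importance to the features that $X$ damages most.

**Lemma 1 (A convex surrogate for the worst case).** *The function $\Phi$ is convex on the positive semidefinite cone. Moreover:*

1. *If $D(X)\le1$ and $J(X)\le\kappa$, then $\Phi(X)\le2\kappa$.*
2. *If $\Phi(X)\le6\kappa$, then $D(X)\le\beta A^2$ and $J(X)\le6\kappa$.*

See Appendix A.1 for the proof.

**Estimation without the features.** Write $u+Q(u)=\sum_{j=1}^ra_ju^j$. From a group of $2r$ activations, form

$$z_j=\sum_{l=1}^{2j}e^{\mathrm i\pi l/j}\,y_l\in\mathbb C^p\qquad(1\le j\le r),$$

and set

$$\widehat\Phi(X)=\operatorname{Re}\sum_{j=1}^r\frac{a_j}{2j}(z_j^\top Xz_j)^j,\qquad \widehat S(X)=\operatorname{Re}\sum_{j=1}^r\frac{a_j}{2}(z_j^\top Xz_j)^{j-1}z_jz_j^\top . \tag{5}$$

The transposes in (5) carry no complex conjugation. Let $\Sigma^+$ be the pseudoinverse of $\Sigma$, and put

$$V=\rho^{-2}(\kappa/A^2)^{2r}.$$

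**Lemma 2 (Dictionary-free reweighting).** *For every $X\succeq0$, we have $\mathbb E\widehat\Phi(X)=\Phi(X)$ and $\mathbb E\widehat S(X)=S(X)$. If $\Phi(X)\le6\kappa$, then*

$$\mathbb E\,\widehat\Phi(X)^2\le r^{Cr}\kappa^2V,\qquad \mathbb E\,\big\|(\Sigma^+)^{1/2}\widehat S(X)(\Sigma^+)^{1/2}\big\|_F^2\le r^{Cr}(\beta p/\rho)^2V .$$

The exponent of $p$ does not grow with $r$, and no moment tensor is formed. Appendix A.2 contains the proof.

### 3.4 CREST optimization on $\mathcal M$

CREST maintains a random edit, with matrix $X$, and a scale $W$. It raises the scale while $\Phi(WX)$ is small. Otherwise it mixes in a COAST solution for the current weights. This keeps the iterates in the region where Lemma 2 controls the variance. Set

$$B=6r^4(8\beta)^r\kappa/\rho,\qquad R=12B\beta\kappa/\rho,\qquad \eta=1/(36B^2R).$$

Each estimate below averages (5) over a fresh batch of groups. Appendix A.3 specifies the batch size.

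> **Algorithm 1: CREST**
>
> **Input:** query $(h,d,\alpha)$, reference activations, parameters $\rho,\beta,A,\kappa,r$.
>
> **Initialize:** Compute $\widehat S=\widehat S(0)$ and $x=\mathrm{COAST}(\widehat S)$. If $\langle\widehat S,Y_x\rangle=0$, return $x$. Otherwise set $X\leftarrow Y_x$ and $W\leftarrow\rho/(2\beta\langle\widehat S,Y_x\rangle)$.
>
> **Repeat:** Compute $\widehat\Phi=\widehat\Phi(WX)$, $\widehat S=\widehat S(WX)$ and $x=\mathrm{COAST}(\widehat S)$.
>
> - If $\widehat\Phi\le4\kappa$, set $W\leftarrow(1+\eta)W$.
> - Else, if $W\langle\widehat S,X-Y_x\rangle\ge\kappa$, set $X\leftarrow(1-\eta)X+\eta Y_x$.
> - Else, stop.
>
> **Output:** the mixture of COAST solutions that defines $X$.

## 4. Theoretical analysis of CREST

We first give the guarantee for CREST. We then determine how many activations any method needs, and compare this with the cost of finding the features.

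**Theorem 1 (CREST competes with the oracle).** *Fix a $(\rho,\beta)$-visible source, a query, parameters as in Section 3.3, and $\delta\in(0,1)$. Let*

$$\tau=\min_{X'\in\mathcal X}\max\{D(X'),\,J(X')/\kappa\}.$$

*With probability at least $1-\delta$, Algorithm 1 returns a random edit with*

$$D(X)\le\beta A^2\tau,\qquad J(X)\le6\kappa\tau .$$

*On this event it makes at most $(r\beta)^{Cr}(\kappa/\rho)^C$ calls to COAST and reads at most $p^2\delta^{-1}(r\beta)^{Cr}(\kappa/\rho)^CV$ activations, with $O(rp^2)$ arithmetic operations for each.*

The proof is in Appendix A.3.

On $\mathcal C(p,m,k)$ with $A^2\le k$, take $\kappa=2k$. By (3), $\tau=\min_{\mathcal X}D$. CREST is therefore $A$-optimal, and it uses at most $p^2\delta^{-1}r^{Cr}m^CN_r$ activations.

A smaller $\kappa$ gives a cheaper guarantee. For large $m$, the choice $\kappa=A^2=\ln m$ allows $r=O(\ln m/\ln\ln m)$. CREST then has polynomial cost and achieves

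$$D(X)\le\min_{X'\in\mathcal X}\max\{(\ln m)D(X'),\,J(X')\}.$$

The next two statements cover a guarantee for a single draw and the usual on/off firing model. Appendix B derives both.

**Proposition 1 (A single edit).** *Suppose that $|\mathcal F|\le m$. Given a finitely supported random edit with matrix $X$, one can draw $x\in\mathcal M$ in expected polynomial time, without knowing $\mathcal F$, so that $D(Y_x)\le8\ln(24m/\delta)\,D(X)$ with probability at least $1-\delta$.*

**Proposition 2 (Bernoulli firing).** *In Scenario 1, let the $c_i$ instead be independent Bernoulli variables with means in $[3\rho,2^{-2r-1}]$. Replace (4) by $A^{2r}\ge6\kappa/\rho$, take $Q(u)=(6\kappa/\rho)(u/A^2)^r$, and halve $a_r$ in (5). Then Theorem 1 holds with $\beta=1$.*

**The sample complexity of steering.** Let $N^*(A)$ be the least number of activations from which some procedure returns an $A$-optimal $x\in\mathcal M$ with probability at least $1-1/p$, for every query and every source in $\mathcal C(p,m,k)$. No limit is placed on computation.

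All our lower bounds use one dimension-free inequality. For laws with densities $p_0,p_1$, write $H=\|\sqrt{p_0}-\sqrt{p_1}\|_2$.

**Lemma 3 (Matching moments hide features).** *Let $\nu_0,\nu_1$ be finitely supported intensities on $\mathbb R^n$. Suppose that $\mu=\nu_1-\nu_0$ annihilates all polynomials of degree less than $q$, where $q\ge1$. With $b=0$ and $\Gamma=\sigma^2I$, the corresponding laws (2) satisfy*

$$H^2\le\frac14\sum_{j\ge q}\frac1{j!\,\sigma^{2j}}\Big(\int\|v\|^j\,d|\mu|\Big)^2 .$$

**Theorem 2 (Sample complexity of near-optimal steering).** *There is an absolute constant $C$ with the following property. Let $r\ge2$, $p\ge100r^2$ and $1<A^2\le k\le m$, and define $N_r$ by (1).*

*(a) If $T_{2r}(A)\ge Cr^4m$, then*
$$N^*(A)\le p\,r^{Cr}N_r .$$
*One sample of this size serves all queries simultaneously.*

*(b) If $T_{2r-2}(A)\le m/(Cr^3)$ and $k\ge Cr^5A^2$, then*
$$N^*(A)\ge r^{-Cr}N_r .$$
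*This remains true if random edits are allowed, and if the features are unit vectors arbitrarily close to orthogonal to $d$.*

**Corollary 1 (The trade-off between data and damage).** *Let $m\to\infty$ with $\ln^3m\le p\le m$.*

*(a) For fixed $A>1$ and $\ln^6m\le k\le m$,*

$$\ln N^*(A)=\frac{\ln m\,\ln k}{\operatorname{arccosh}A}+O_A(\ln m\,\ln\ln m).$$

*(b) Fix $0<\gamma<\gamma'\le1$ with $1/\gamma\notin\mathbb Z$. For $A^2=m^\gamma$, $k=m^{\gamma'}$ and $r=\lceil1/\gamma\rceil$,*

$$\Omega_\gamma(N_r)\le N^*(A)\le O_\gamma(pN_r).$$

Appendices A.4–A.6 prove these three statements.

**Nearly orthogonal features.** The hard sources in Theorem 2 have clustered features. The same obstruction occurs for well-separated features that all fire at the same rate.

**Theorem 3 (The moment barrier).** *Let $t\ge1$, let $n\ge64t^2$ be a power of two, and let $m=n^t$ and $p>n$. There are two sources in $\mathcal C(p,m,k)$ and a query with the following properties.*

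1. *Each source has $m$ unit features of rate $k/m$. Any two of the $2m$ features have inner product at most $2t/\sqrt n$ in absolute value.*
2. *The two activation laws have the same moments up to order $2t$. The normalized activations $y/\|y\|$ also have the same second moment.*
3. *No edit, random or not, is $A$-optimal for both sources when $A=m^{1/(2t)}/(6t)$.*
4. *If $k\ge n$, returning an $A$-optimal edit with probability $3/4$ on both sources takes at least $k^{-2}(k/n)^{2t+1}$ activations.*

With $t=1$, COAST loses a factor $\sqrt m/6$ even with infinite data. By (3), its centered form is within a constant of the best possible second-moment method.

**Proposition 3 (Finding a feature is harder than steering).** *Let $k\ge2$, and let $L$ be even with $4\le L\le m$. Suppose that, on every source in $\mathcal C(p,m,k)$ with unit features, a procedure outputs a vector within distance $1/L$ of some feature with probability at least $3/4$. Then it uses at least $k^{-2}(k/2)^L$ activations.*

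Theorem 3 and Proposition 3 are proved in Appendices A.7 and A.8.

## 5. Conclusions

In a sparse-firing model, unlabeled activations are enough to protect every hidden feature almost as well as the true dictionary would. COAST is the first level of a hierarchy of moment methods, and Theorem 2 gives the cost of each further level. When $k=m^{\Omega(1)}$, every fixed power of $m$ is attainable with polynomial data, while constant factors require quasi-polynomial data.

Several gaps remain. The bounds in Theorem 2 differ by a factor $p\,r^{O(r)}$. Its upper bound uses exhaustive search. CREST avoids that search, but has polynomial sample overhead and controls expected damage, unless one accepts the logarithm in Proposition 1. The lower bounds use Poisson firing and nonzero dense noise. Finally, we report no experiments, and how well (2) describes a trained model is an empirical question.

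## Impact Statement

This work is theoretical. It shows that a small average measure of collateral damage can coexist with a large change to a rare feature, which matters when such measures are used as evidence of safety. More selective steering could also make harmful edits harder to notice.

## A. Technical Proofs

We write $\Lambda=A^2$ and use the following classical facts.

- For $a\ge1$, we have $T_j(a)=\cosh(j\operatorname{arccosh}a)$, $T_j(a)\ge a^j$ and $T_{j+1}(a)\le2aT_j(a)$.
- *Chebyshev's extremal property.* A polynomial of degree at most $j$ that is bounded by $1$ on $[-1,1]$ is bounded by $T_j(a)$ at $a\ge1$.
- *Markov's polynomial inequality.* If a polynomial of degree at most $j$ is bounded by $1$ on an interval of length $\ell$, its derivative is bounded there by $2j^2/\ell$.
- The total variation distance between the $N$-fold products of two laws is at most $\sqrt N\,H$.

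### A.1 Proof of Lemma 1 (A convex surrogate for the worst case)

The polynomial $Q_0''$ lies in $[0,2]$ on $[0,1]$ and is nondecreasing on $[1,\infty)$. Hence $Q_0$ is convex and strictly increasing on $[0,\infty)$, which makes $\Phi$ convex. Also $Q_0(1)\le1$, so $Q_0(u)\le u$ on $[0,1]$.

The maximum of $Q_0''$ on $[0,\Lambda]$ is $M_0=Q_0''(\Lambda)=1+T_{2r-4}(A)$. By Markov's polynomial inequality, $Q_0''\ge M_0/2$ on $[\Lambda-\Lambda/(4r^2),\Lambda]$. Therefore

$$Q_0(\Lambda)=\int_0^\Lambda(\Lambda-u)Q_0''(u)\,du\ge\frac{M_0\Lambda^2}{64r^4}\ge\frac{T_{2r}(A)}{1024r^4}.$$

Write $Q=\omega Q_0$. By (4) and $T_{2r}(A)\ge\Lambda^r$,

$$\omega\le1,\qquad \omega\le\frac{6144\,r^4\kappa}{\rho\Lambda^r}. \tag{6}$$

If $D(X)\le1$, then $Q(v^\top Xv)\le v^\top Xv$ almost everywhere, so $\Phi(X)\le2J(X)$. This proves part 1.

Visibility gives

$$\Phi(X)\ge J(X)+\rho\,Q(D(X)/\beta),\qquad D(X)\le\beta J(X)/\rho. \tag{7}$$

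Since $\rho Q(\Lambda)=6\kappa$, the first inequality proves part 2. ∎

### A.2 Proof of Lemma 2 (Dictionary-free reweighting)

**Claim 1: The estimators are unbiased.**

Fix $u\in\mathbb R^p$. By independence, the $s$-th cumulant of $u^\top z_j$ equals that of $u^\top y$ times $\sum_{l=1}^{2j}e^{\mathrm i\pi ls/j}$. This sum is $0$ for $1\le s<2j$ and is $2j$ for $s=2j$. Hence $\mathbb E(u^\top z_j)^{2j}$ is $2j$ times the $2j$-th cumulant of $u^\top y$, which is Good's formula.

The cumulant in question is $u^\top\Sigma u$ for $j=1$, and $\int(u^\top v)^{2j}d\nu$ for $j\ge2$. Polarization gives

$$\mathbb E\,z_1z_1^\top=2\Sigma,\qquad \mathbb E\,z_j^{\otimes2j}=2j\int v^{\otimes2j}d\nu\quad(j\ge2).$$

Contracting with $j$ or $j-1$ copies of $X$ proves the claim.

**Claim 2: For every $X\succeq0$,**

$$\|z_j^*Xz_j\|_{L^{2j}}\le8j^2\big(J(X)+D(X)\big). \tag{8}$$

We have $z_j=\sum_{l=1}^je^{\mathrm i\pi l/j}(y_l-y_{l+j})$. Each difference is an $N(0,2\Gamma)$ vector plus $\sum\pm v$. The sum runs over a Poisson process of intensity $2\nu$, and the signs are independent and uniform. Let $U$ be the sum of $v^\top Xv$ over all $j$ processes, and condition on their points.

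The real and imaginary parts of each coordinate of $X^{1/2}z_j$ are now linear combinations $G$ of independent signs and Gaussians. Khintchine's inequality gives $\|G^2\|_{L^s}\le2s\,\mathbb EG^2$ for integers $s\ge1$. Summing over coordinates, the conditional $L^s$ norm of $z_j^*Xz_j$ is at most $2s(U+2j\langle\Gamma,X\rangle)$.

Each term of $U$ lies in $[0,D(X)]$, so the Mecke formula gives

$$\mathbb EU^s\le\mathbb EU\cdot\mathbb E(U+D(X))^{s-1}. \tag{9}$$

By induction, $\|U\|_{L^s}\le\mathbb EU+sD(X)$. Since $\mathbb EU+2j\langle\Gamma,X\rangle=2jJ(X)$, taking $s=2j$ proves (8).

**Second moments.** Suppose that $\Phi(X)\le6\kappa$. By Lemma 1 and $\beta\Lambda\le\kappa$, the right side of (8) is at most $M=56r^2\kappa$.

The coefficients of $T_{r-2}(2u-1)$ alternate in sign, so their absolute values sum to $T_{r-2}(3)$. Thus $a_1=1$ and $\sum_{j\ge2}|a_j|\le6^r\omega$. Using $|z^\top Xz|\le z^*Xz$, (6) and $V\ge1$, we get

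$$\|\widehat\Phi(X)\|_{L^2}\le M+6^r\omega M^r\le r^{Cr}\kappa\sqrt V .$$

The Frobenius norm in the lemma is at most $\sum_j|a_j|(z_j^*Xz_j)^{j-1}(z_j^*\Sigma^+z_j)$. We have $J(\Sigma^+)\le p$, and $D(\Sigma^+)\le\beta p/\rho$ by (7). Apply Hölder's inequality with $j$ factors in $L^{2j}$, and then (8). The $L^2$ norm is at most

$$(1+6^r\omega M^{r-1})\cdot16r^2\beta p/\rho\le r^{Cr}(\beta p/\rho)\sqrt V .\qquad∎$$

### A.3 Proof of Theorem 1 (CREST competes with the oracle)

On $[0,\Lambda]$ we have $0\le Q\le6\kappa/\rho$. The extremal property gives $Q\le(8\beta)^r6\kappa/\rho$ on $[0,2\beta\Lambda]$. Applying Markov's polynomial inequality twice,

$$0\le Q',\,Q''\le B\quad\text{on }[0,2\beta\Lambda]. \tag{10}$$

Write $\bar X=WX$, $\bar Y=WY_x$ and $S=S(\bar X)$, and let $\epsilon=1/(200B)$. Call a round *accurate* if

$$|\widehat\Phi-\Phi(\bar X)|\le\kappa/2,\qquad -\epsilon\Sigma\preceq\widehat S-S\preceq\epsilon\Sigma .$$

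Since $S\succeq\Sigma$, accuracy implies $(1-\epsilon)S\preceq\widehat S\preceq(1+\epsilon)S$. Initialization counts as a round at $\bar X=0$. Assume for now that all rounds are accurate.

If the algorithm returns at initialization, then $J(Y_x)=0$, and $D(Y_x)=0$ by (7). So assume that it continues.

**Claim 1: $\Phi(\bar X)\le6\kappa$ throughout. A scaling step raises $\Phi(\bar X)$ by at most $\kappa$, and a mixing step lowers it by at least $\eta\kappa/4$.**

After initialization, $J(\bar X)\le\rho/\beta$. Hence $D(\bar X)\le1$ by (7), and $\Phi(\bar X)\le2\kappa$ by Lemma 1.

Suppose that the invariant holds at the start of a round. Then $D(\bar X)\le\beta\Lambda$ and $J(\bar X)\le6\kappa$. By (10), $S\preceq2B\Sigma$, so

$$\langle S,\bar X\rangle\le12B\kappa. \tag{11}$$

Before a scaling step, $\Phi(\bar X)\le4.5\kappa$. By (10), the step adds at most $2B\eta J(\bar X)\le\kappa$.

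In a mixing step, $(1-\epsilon)\langle S,\bar Y\rangle\le(1+\epsilon)\langle S,\bar X\rangle-\kappa$. With (11), this gives

$$\langle S,\bar Y\rangle\le(1+3\epsilon)\langle S,\bar X\rangle-\kappa\le\langle S,\bar X\rangle-\kappa/2 .$$

In particular, $J(\bar Y)\le12B\kappa$. By (7), both $D(\bar X)$ and $D(\bar Y)$ are at most $R$. Since $\eta R\le1$, we have $D\le2\beta\Lambda$ along the whole step. Taylor's theorem and (10) bound the change in $\Phi$ by

$$-\frac{\eta\kappa}2+\frac{\eta^2B}2\int\big(v^\top(\bar Y-\bar X)v\big)^2d\nu
\le-\frac{\eta\kappa}2+\frac{\eta^2BR}2\big(J(\bar X)+J(\bar Y)\big).$$

The last term is at most $9\eta^2B^2R\kappa=\eta\kappa/4$. This proves the claim.

**Claim 2: The algorithm stops within $K=(r\beta)^{Cr}(\kappa/\rho)^C$ rounds.**

Let $W_0$ be the initial scale. The first COAST solution minimizes the estimated $J$ over $\mathcal X$, so $J(X')\ge\rho/(4\beta W_0)$ for every $X'\in\mathcal X$. Since $J(WX)\le6\kappa$, we always have $W/W_0\le24\beta\kappa/\rho$.

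There are therefore at most $L=24\beta\kappa/(\rho\eta)$ scaling steps. As $\Phi\ge0$, Claim 1 allows at most $4(L+2)/\eta$ mixing steps.

**Claim 3: At termination, $W\tau>1$.**

At termination, $\Phi(\bar X)>3.5\kappa$. For every $X'\in\mathcal X$, the optimality of the last COAST solution gives

$$\langle\widehat S,WX'\rangle\ge\langle\widehat S,\bar Y\rangle>\langle\widehat S,\bar X\rangle-\kappa .$$

By accuracy and (11),

$$\langle S,WX'\rangle\ge(1-2\epsilon)\langle S,\bar X\rangle-\kappa\ge\langle S,\bar X\rangle-1.5\kappa .$$

Convexity now gives $\Phi(WX')>2\kappa$. By Lemma 1, $W\max\{D(X'),J(X')/\kappa\}>1$, which proves the claim.

Claims 1 and 3 and Lemma 1 give $D(X)\le\beta\Lambda/W\le\beta\Lambda\tau$ and $J(X)\le6\kappa\tau$.

**Probability of accuracy.** Use batches of $CK\delta^{-1}B^2r^{Cr}(\beta p/\rho)^2V$ groups. If all earlier rounds were accurate, Claim 1 allows us to apply Lemma 2 to the fresh batch. Both $S$ and $\widehat S$ have range inside that of $\Sigma$ almost surely. A whitened Frobenius error of at most $\epsilon$ therefore implies the required matrix inequalities.

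By the second-moment bounds, the round is inaccurate with conditional probability at most $\delta/K$. A union bound over the first inaccurate round gives total failure probability at most $\delta$. Multiplying the batch size by $2rK$ gives the sample bound. ∎

### A.4 Proof of Lemma 3 (Matching moments hide features)

Let $\nu_t=\nu_0+t\mu$ for $t\in[0,1]$. These measures have a common total mass $c$. Let $\varphi$ be the density of $N(0,\sigma^2I)$. The activation density for intensity $\nu_t$ is

$$p_t=\varphi*\pi_t,\qquad \pi_t=e^{-c}\sum_{l\ge0}\nu_t^{*l}/l! .$$

Differentiating the series gives $\partial_tp_t=\psi*\pi_t$, where $\psi=\mu*\varphi$. By Cauchy–Schwarz,

$$(\psi*\pi_t)^2\le\big((\psi^2/\varphi)*\pi_t\big)\,p_t .$$

Since $\pi_t$ is a probability measure, $\|\partial_t\sqrt{p_t}\|_2^2\le\frac14\int\psi^2/\varphi$. Integrating over $t$ gives

$$H^2\le\frac14\int\frac{\psi^2}{\varphi}=\frac14\iint e^{u^\top v/\sigma^2}\,d\mu(u)\,d\mu(v).$$

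Expand the exponential. The terms of degree less than $q$ vanish. For the others, use $|u^\top v|\le\|u\|\|v\|$. ∎

### A.5 Proof of Theorem 2 (Sample complexity of near-optimal steering)

#### A.5.1 Upper bound

Take $\beta=1$, $\rho=k/m$ and $\kappa=2k$. Then (4) holds and $V=4^rN_r$. For a vector $\Delta$, write $D(\Delta)$ and $\Phi(\Delta)$ for the values at $\Delta\Delta^\top$.

Let a batch consist of $r^{Cr}V$ groups. Say that it *accepts* $\Delta$ if its average of $\widehat\Phi(\Delta\Delta^\top)$ is at most $4\kappa$. By Lemma 2, the acceptance probability is at least $3/4$ when $\Phi(\Delta)\le2\kappa$. It is at most $1/4$ when $\Phi(\Delta)=5\kappa$.

For a fixed batch, acceptance is a polynomial inequality of degree at most $2r$ in $\Delta$. Any $s\ge p$ polynomials of degree at most $2r$ in $p$ variables have at most $(16ers/p)^p$ sign patterns (Warren's theorem; see Goldberg & Jerrum, 1995). The acceptance events, indexed by $\Delta$, thus have VC dimension $O(p\ln r)$.

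For a class of VC dimension $v$, a sample of size $O(v+\ln(1/\delta))$ estimates all probabilities within $1/5$, except with probability $\delta$ (Anthony & Bartlett, 1999). Take $O(p\ln r)$ batches. With probability at least $1-1/p$, their majority accepts every $\Delta$ with $\Phi(\Delta)\le2\kappa$ and rejects every $\Delta$ with $\Phi(\Delta)=5\kappa$. Assume that this happens, and define

$$\mathcal K=\{\Delta:\ \text{the majority accepts }t\Delta\text{ for all }t\in[0,1]\}.$$

If $D(\Delta)\le1$, then $\Delta\in\mathcal K$ by (3) and Lemma 1. If $\Delta\in\mathcal K$, then $\Phi(\Delta)<5\kappa$ by the intermediate value theorem. In that case (7) gives $D(\Delta)\le A_0^2$, where $A_0<A$ is defined by $\rho Q(A_0^2)=5\kappa$.

The gauge $g(\Delta)=\inf\{s>0:\Delta/s\in\mathcal K\}$ therefore satisfies

$$\sqrt{D(\Delta)}/A_0\le g(\Delta)\le\sqrt{D(\Delta)}\qquad\text{for all }\Delta .$$

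Given a query, return any $x\in\mathcal M$ with $g(x-h)\le(A/A_0)\inf_{x'\in\mathcal M}g(x'-h)$. Such a point exists even if the infimum is zero, since then $\min_{\mathcal M}D(Y_x)=0$. It is $A$-optimal.

#### A.5.2 Lower bound

We build $n$ sources that are statistically close but have no common $A$-optimal edit. Set

$$n=24r^2,\qquad q=2r-2,\qquad a=A(1+3/n),\qquad \rho=\frac km,\qquad \lambda=\frac k{2nr}.$$

Apply the extremal property to $T_q(A\,\cdot)/T_q(A)$, and use $\operatorname{arccosh}(1+u)\le\sqrt{2u}$. This gives $T_q(a)\le T_q(A)\cosh1\le2T_q(A)$. The hypothesis of (b) then implies

$$2\rho\,T_q(a)\le\lambda/2. \tag{12}$$

**Step 1: The intensities.** Let $t_s=\cos(s\pi/q)$ for $0\le s\le q$, and let $\ell_s$ be the Lagrange polynomials for these nodes. Since $\ell_s(a)$ has sign $(-1)^s=T_q(t_s)$, and the nodes are symmetric, we have $\sum_s|\ell_s(\pm a)|=T_q(a)$.

Let $g_j=\mathbf 1-e_j\in\mathbb R^n$ for $1\le j\le n$. On $\mathbb R^{n+1}$, define

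$$\nu_0=\lambda\sum_{l=1}^n\sum_{s=0}^q\delta_{(t_sg_l,\,1)},\qquad
\mu_j=\rho\sum_\pm\Big(\delta_{(\pm ag_j,\,1)}-\sum_{s=0}^q\ell_s(\pm a)\,\delta_{(t_sg_j,\,1)}\Big),$$

and put $\nu_j=\nu_0+\mu_j$. Thus source $j$ has two outlying features on the $j$-th line, with compensating changes to the other rates on that line.

The measure $\mu_j$ annihilates all polynomials of degree at most $2r-1$. Indeed, such a polynomial restricts to one in the line parameter $t$. Interpolation handles degrees up to $q$, and symmetry handles $t^{2r-1}$.

The total mass of $\nu_j$ is $n(q+1)\lambda\le k$. By (12), every node keeps a rate of at least $\lambda/2\ge\rho$. We have $\sum_lg_lg_l^\top=(\mathbf 1\mathbf 1^\top-I)^2\succeq I$, so the nodes $t=\pm1$ alone give $\int vv^\top d\nu_j\succeq\lambda I$. Take $b=0$ and $\Gamma=\sigma^2I$ with $\sigma^2=\lambda/2$. Let $P_j$ be the resulting activation law, for $0\le j\le n$.

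**Step 2: The laws are close.** For $i\ge2r$,

$$\int\|v\|^i\,d|\mu_j|\le2\rho\,n^{i/2}\big(a^i+T_q(a)\big)\le4\rho\,(2a\sqrt n)^i .$$

Put $\theta=4a^2n/\sigma^2=16a^2n^2r/k$. By hypothesis, $\theta\le1$. Lemma 3 gives

$$H^2(P_0,P_j)\le4\rho^2\sum_{i\ge2r}\theta^i/i!\le\rho^2\theta^{2r}. \tag{13}$$

**Step 3: Unit features.** For small $\varepsilon>0$, replace each point $(w,1)$ by the unit vector

$$\big(\varepsilon w,\ \sqrt{1-\varepsilon^2\|w\|^2},\ 0,\dots,0\big)\in\mathbb R^p,$$

and multiply the first $n$ noise coordinates by $\varepsilon$.

Dividing the first $n$ coordinates by $\varepsilon$ is invertible. After this change, the features tend to the original points as $\varepsilon\to0$. The noise is nondegenerate on $\mathbb R^{n+1}$, so the laws tend to $P_j$ in total variation. The noise condition had a factor of two to spare, so the sources belong to $\mathcal C(p,m,k)$ for small $\varepsilon$.

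**Step 4: The query.** Take

$$h=e_{n+2},\qquad d=n^{-1/2}(e_1+\dots+e_n),\qquad \alpha=n^{-1/2}.$$

The inner products of the features with $d$ tend to zero with $\varepsilon$. In source $j$, the feasible edit $x=e_j$ leaves the outliers unchanged and changes every other feature by at most $\varepsilon$.

Every feasible edit has $x_1+\dots+x_n=1$. Hence any edit, random or not, has $\mathbb E\,g_j^\top(x_1,\dots,x_n)\ge1-1/n$ for some $j$. The two outliers of that source change by $\pm\zeta+\zeta'$, where $\zeta=\varepsilon a\,g_j^\top(x_1,\dots,x_n)$ and $\zeta'$ is common to both. One of these changes has mean square at least

$$\mathbb E\zeta^2\ge\varepsilon^2a^2(1-1/n)^2>\varepsilon^2A^2 .$$

So no edit is $A$-optimal for all $n$ sources.

**Step 5: Conclusion.** Suppose that a procedure succeeds with $N<(16n^2\rho^2\theta^{2r})^{-1}$ activations. By (13), for small $\varepsilon$, the sample law of each source is within $1/(4n)$ of that of source $0$ in total variation.

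The procedure fails on source $j$ with probability at most $1/p\le1/(4n)$. When run on source $0$, it therefore returns an edit that is $A$-optimal for all $n$ sources with probability at least $1/2$. This contradicts Step 4. Thus

$$N^*(A)\ge(16n^2\rho^2\theta^{2r})^{-1}\ge r^{-Cr}N_r .\qquad∎$$

### A.6 Proof of Corollary 1 (The trade-off between data and damage)

For (a), use the least $r$ with $T_{2r}(A)\ge Cr^4m$ in the upper bound. Use the greatest $r$ with $T_{2r-2}(A)\le m/(Cr^3)$ in the lower bound. Both satisfy

$$2r=\frac{\ln m}{\operatorname{arccosh}A}+O_A(\ln\ln m).$$

The other hypotheses of Theorem 2 hold for large $m$. Finally, $\ln N_r=2r\ln k+O_A(\ln m)$ and $\ln(p\,r^{Cr})=O_A(\ln m\ln\ln m)$.

For (b), we have $T_{2r}(A)\ge m^{\gamma r}$ and $T_{2r-2}(A)\le4^rm^{\gamma(r-1)}$. Since $\gamma(r-1)<1<\gamma r$, both parts of Theorem 2 apply with the same constant $r$. ∎

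### A.7 Proof of Theorem 3 (The moment barrier)

We use two cosets of a dual BCH code, whose limited independence is classical (Alon et al., 1986). Index the first $n$ coordinates by the field $\mathbb F_n$. For a polynomial $g$ over this field, put

$$f_g(u)=n^{-1/2}(-1)^{\operatorname{Tr}g(u)} .$$

Let $\mathcal G$ be the $\mathbb F_n$-span of $u,u^3,\dots,u^{2t-1}$. The two dictionaries are

$$\mathcal F_0=\{f_g:g\in\mathcal G\},\qquad \mathcal F_1=\{f_{g+u^{2t+1}}:g\in\mathcal G\}.$$

Give each feature rate $k/m$, and take $b=0$ and $\Gamma=(k/n)I_n$ on these coordinates.

**Part 1.** Weil's bound states that $|\sum_u(-1)^{\operatorname{Tr}g(u)}|\le(\deg g-1)\sqrt n$ when $\deg g$ is odd (Lidl & Niederreiter, 1997, Theorem 5.38). The difference of any two of our polynomials has odd degree at most $2t+1$, which gives the claim.

**Part 2.** Consider a monomial of degree at most $2t$ in the coordinates. Let $E\subset\mathbb F_n$ be the set of coordinates with odd exponent. The average of the monomial over either dictionary vanishes unless $\sum_{u\in E}u^l=0$ for all odd $l<2t$.

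In that case, squaring extends these equations to all $1\le l\le2t$. Since $|E|\le2t$, the Vandermonde determinant forces $E\subset\{0\}$. The monomial then takes the same constant value on both dictionaries.

The two intensities therefore have equal moments up to order $2t$. So the activation laws have equal cumulants, and hence equal moments, up to that order. The same calculation gives $\int vv^\top d\nu=(k/n)I_n$, so both sources lie in $\mathcal C(p,m,k)$.

The law of source $0$ is invariant under the coordinate sign changes $\sqrt n f_g$, for $g\in\mathcal G$. Averaging over them shows that the second moment of $y/\|y\|$ is diagonal. Source $1$ is obtained by one more coordinate sign change, so it has the same matrix.

**Part 3.** Pick $f\in\mathcal F_0$ and $f'\in\mathcal F_1$. Take

$$h=e_{n+1},\qquad d=\frac{f+f'}{\|f+f'\|},\qquad \alpha=d^\top f=d^\top f'.$$

The edit $x=f'$ changes every feature of source $0$ by at most $2t/\sqrt n$, and $x=f$ does the same for source $1$.

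Every feasible $x$ satisfies $(f+f')^\top(x-h)=1+f^\top f'\ge3/4$. So any edit changes $f$ or $f'$ by at least $3/8$ in root mean square. On the corresponding source, its ratio to the optimum is at least $3\sqrt n/(16t)>A$.

**Part 4.** For $k\ge n$, Lemma 3 gives

$$H^2\le k^2\sum_{j\ge2t+1}\frac{(n/k)^j}{j!}\le\frac{k^2}4\Big(\frac nk\Big)^{2t+1}.$$

By Part 3, success with probability $3/4$ on both sources requires total variation at least $1/2$. Hence $NH^2\ge1/4$. ∎

### A.8 Proof of Proposition 3 (Finding a feature is harder than steering)

Take the vertices of a regular $L$-gon on the unit circle as one dictionary, and their rotation by $\pi/L$ as the other. Give each feature rate $k/L$, and take $b=0$ and $\Gamma=(k/2)I_2$. Both sources lie in $\mathcal C(p,m,k)$.

The two intensities agree on trigonometric polynomials of degree less than $L$. Lemma 3 therefore gives $H^2\le k^2(2/k)^L/4$.

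The dictionaries are at distance $2\sin(\pi/(2L))>2/L$, so no output is correct for both. As above, $NH^2\ge1/4$. ∎

## B. Derivation of special cases

### B.1 Proof of Proposition 1 (A single edit)

Let the random edit have mean $\bar x$ and covariance $Z$. Then

$$Zd=0,\qquad \|\bar x\|^2+\operatorname{tr}Z=1,\qquad f^\top Xf=(f^\top(\bar x-h))^2+f^\top Zf .$$

If $Z=0$, return $\bar x$. Otherwise draw $G\sim N(0,Z)$ until $\|G\|^2\ge\frac12\operatorname{tr}Z$. Since $\mathbb E\|G\|^4\le3(\operatorname{tr}Z)^2$, the Paley–Zygmund inequality shows that each attempt succeeds with probability at least $1/12$.

The equation $\|\bar x+sG\|^2=1$ has two real roots with product $-\operatorname{tr}Z/\|G\|^2$. The root of smaller magnitude has $s^2\le2$. Return $x=\bar x+sG\in\mathcal M$.

Let $L=\ln(24m/\delta)$. Use the Gaussian tail bound, a union bound, and a factor $12$ for the conditioning. With probability at least $1-\delta$, every feature satisfies $(f^\top G)^2\le2L\,f^\top Zf$. On this event,

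$$(f^\top(x-h))^2\le2(f^\top(\bar x-h))^2+8L\,f^\top Zf\le8L\,D(X).\qquad∎$$

### B.2 Proof of Proposition 2 (Bernoulli firing)

Let $c_i$ have mean $\rho_i$ and $2r$-th cumulant $\chi_i$. Its cumulant generating function is

$$\ln\big(1+\rho_i(e^z-1)\big)=\sum_{j\ge1}(-1)^{j-1}\rho_i^j(e^z-1)^j/j .$$

The $2r$-th derivative of $(e^z-1)^j$ at zero counts surjections, so it is at most $j^{2r}$. Using $j\le2^{j-1}$,

$$|\chi_i-\rho_i|\le\rho_i\sum_{j\ge2}(2^{2r-1}\rho_i)^{j-1}\le\rho_i/3 .$$

Define $\nu=\frac12\sum_i\chi_i\delta_{f_i}$. Its $i$-th mass lies between $\rho$ and $\operatorname{Var}c_i$. Hence $\nu$ satisfies Definition 1 with $\beta=1$, and $\int vv^\top d\nu\preceq\Sigma$, where $\Sigma$ is the true covariance.

The new polynomial is $Q(u)=\omega u^r$ with $\omega=6\kappa/(\rho\Lambda^r)$. It is convex and increasing on $[0,\infty)$, satisfies (6), and has $\rho Q(\Lambda)=6\kappa$. So Lemma 1, (7) and (10) hold for this $\nu$ and $Q$.

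Only $j=1$ and $j=r$ occur in (5). With $a_r$ halved, Good's formula shows that both estimators are unbiased.

For (8), the difference of two copies of $c_i$ is a uniform sign times a Bernoulli variable of mean $2\operatorname{Var}c_i$. Thus $U$ is a sum of independent terms $U_l\in[0,D(X)]$, and again $\mathbb EU+2j\langle\Gamma,X\rangle=2jJ(X)$. Inequality (9) follows from

$$\mathbb EU^s=\sum_l\mathbb E[U_lU^{s-1}]\le\sum_l\mathbb EU_l\cdot\mathbb E\big(U-U_l+D(X)\big)^{s-1}.$$

Lemma 2 therefore holds as well. Appendix A.3 uses only Lemmas 1 and 2, (7), (10) and $\int vv^\top d\nu\preceq\Sigma$, so it applies unchanged. ∎
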